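# Limiting the Gains of Structured M-Layer Lifts on Dense Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured $M$-layer lift copies a graphical model $M$ times and rewires the copies with permutations biased by a mixing kernel. Leleu, Reifenstein, Yamamura and Ganguli found that this accelerates local search, and suggested extending it to richer kernels and other problems. We prove three limits on such extensions for dense models with $N$ spins.

The first two concern random-site Glauber dynamics on asymmetric lifts with independently rewired inputs. The numbers of layers and sweeps and the inverse temperature are at most $N^c$, for a small $c>0$. Suppose the pair couplings have operator norm below $\sqrt{\pi/2}$ times the root-mean-square local field. Then no kernel that is constant on large blocks of layers makes any layer appreciably better than a random guess. The constant is sharp once an arbitrarily weak initial bias is allowed. For the $\pm$ $p$-spin model the block assumption can be dropped: any fixed amount of mixing makes the energy per spin of every layer exponentially small in $p$.

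The third limit concerns symmetric lifts of the Gaussian $p$-spin model. For any polynomial budget and all large enough $p$, neither annealing nor heat-bath replica exchange from a random start synchronizes the layers, whatever the kernel.

## I. Introduction

The $M$-layer construction was developed to interpret the Bethe approximation and organize corrections to it [2,3]. Leleu et al. [1] turned it into an optimization method. They bias the rewiring with a kernel $Q$, run a local dynamics on the lifted graph, and evaluate each layer on the original problem. They report speedups on pairwise Ising benchmarks and attribute them to a synchronization of the layers, which they analyze through belief propagation. They ask whether hierarchical or problem-dependent kernels can do better, and they expect the method to extend to constraint satisfaction.

Here we identify obstacles that a better kernel does not remove. Overlap-gap arguments keep stable algorithms from reaching the ground state of many spin glasses [4]. The obstacles below are specific to lifts and more severe, because the layers fall short of what the unlifted dynamics achieves within one sweep.

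For context, mean-field limits of spin-glass dynamics over bounded times go back to Ben Arous and Guionnet [5] and Grunwald [6]; see [7,8] for recent work. Dembo, Lubetzky and Zeitouni [9] proved universality over bounded times by applying Lindeberg's method to the likelihood of a trajectory. We adapt that idea to random permutations and polynomial times. The mean-field equation we obtain is of the hard-spin type of Netz and Berker [10], in the Gaussian form that Mézard and Sakellariou [11] derived for asymmetric networks. We know of no published rigorous performance bound for the lifted dynamics of [1].

Section II defines the models and Section III states the results. Sections IV and V treat asymmetric and symmetric lifts. Technical estimates are in the appendices.

## II. Method

### A. Base models

Write $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$ and $\|v\|^2=\langle v,v\rangle$. Matrices carry the operator norm. "With high probability" (w.h.p.) refers to $N\to\infty$. The base Hamiltonian and its local fields are

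$$H(x)=-\sum_aJ_a\prod_{i\in a}x_i,\qquad \phi_i(x)=\sum_{a\ni i}J_a\prod_{j\in a\setminus i}x_j,$$

where $a\subset[N]$ and $2\le|a|\le p$, with $p$ fixed. Let $J$ be the symmetric matrix of pair couplings, and let $w_{ij}=\sum_{a\ni i,j}J_a^2$. A sequence of instances is *dense* if, for some constant $C_0$, uniformly in $i$ and $m\in[-1,1]^N$,

$$\sum_{a\ni i}J_a^2=1+o(1),\quad \sum_{j\ne i}w_{ij}^2\le \frac{C_0}N,\quad \|J\|\le C_0,\quad \|\phi(m)-Jm\|\le C_0\|m\|^2. \tag{1}$$

The *mixed $p$-spin model* has independent centered couplings, Gaussian or of the form $\pm$constant, with variance $\kappa_{|a|}/\binom{N-1}{|a|-1}$, where $\sum_q\kappa_q=1$. It is dense w.h.p. (Appendix D), and $\|J\|\to2\sqrt{\kappa_2}$. The *pure* model has $\kappa_p=1$. The Sherrington–Kirkpatrick (SK) model has $\kappa_2=1$.

### B. Structured lifting

A lifted configuration consists of layers $x_1,\dots,x_M\in\{\pm1\}^N$. All permutations of $[M]$ are drawn independently from one law and then kept fixed. Put $P_{\alpha\alpha'}=\Pr(\pi(\alpha)=\alpha')$.

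The *symmetric lift* has one permutation per incidence and the Hamiltonian

$$H_M(x)=-\sum_a\sum_{\mu=1}^MJ_a\prod_{j\in a}x_{j,\pi_{a,j}(\mu)}.$$

Its fields are $h_{i\alpha}=-\partial H_M/\partial x_{i\alpha}$.

The *asymmetric lift* is defined by its fields,

$$h_{i\alpha}(x)=\sum_{a\ni i}J_a\prod_{j\in a\setminus i}x_{j,\pi_{i,a,j}(\alpha)}. \tag{2}$$

For pair couplings this is the asymmetric lift of [1]. For larger factors, Eq. (2) rewires every input independently. We do not treat the variant in which the sites of a factor share its input permutations.

In [1] the law is $\Pr(\pi)\propto\prod_\alpha Q_{\alpha\pi(\alpha)}$. The cavity theory there assumes $M=BL$, with $Q_{\alpha\alpha'}$ depending only on which of $B$ blocks of $L$ layers contain $\alpha$ and $\alpha'$. We call a law an *$L$-block law* if it is invariant under composition on either side with block-preserving permutations and satisfies

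$$\operatorname{Var}\Big(\frac1L\sum_{\alpha\in b}v_{\pi(\alpha)}\Big)\le\frac8L\qquad\text{for all blocks }b\text{ and all }v\in[-1,1]^M. \tag{3}$$

Appendix C shows that every block kernel gives such a law, whatever its width, drift or hierarchy. The block magnetizations are $m_b=L^{-1}\sum_{\alpha\in b}x_\alpha$.

### C. Dynamics

A Glauber update sets $x_{i\alpha}=y$ with probability $(1+y\tanh\beta h_{i\alpha})/2$. On asymmetric lifts we use the following protocol, with $c=1/(40p)$ and $M\le N^c$.

- The initial spins are independent, with $\mathbb Ex_{i\alpha}=m^0_i$. A random start means $m^0=0$.
- Each step updates a uniformly chosen spin. Time $t$ counts sweeps of $NM$ steps and runs up to $N^c$.
- The inverse temperature follows any prescribed schedule with values in $(0,N^c]$.

## III. Main Results

### A. A spectral threshold for block kernels

For a standard Gaussian $Z$, define

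$$g(\beta)=\mathbb E[\beta\operatorname{sech}^2\beta Z]=\mathbb E[Z\tanh\beta Z].$$

This gain increases to $g(\infty)=\sqrt{2/\pi}$.

**Theorem 1.** *Run the protocol of Sec. II C on asymmetric lifts of dense instances.*

*(a) Suppose the schedule is bounded by $\bar\beta\in(0,\infty]$ and $\limsup_Ng(\bar\beta)\|J\|<1$. There is $\delta_0>0$ such that every $\varepsilon>0$ admits $L_0$ and $t_0$ with the following property. Take any $L$-block law with $L\ge L_0$, any $m^0$ with $\|m^0\|\le\delta_0$, and any set $\mathcal A$ of at most $2^{(1-\varepsilon)N}$ configurations. All three may depend on the instance. Then w.h.p.*

$$\|m_b(t)\|\le\varepsilon\quad\text{and}\quad x_\alpha(t)\notin\mathcal A\qquad\text{for all }b,\ \alpha,\ t\in[t_0,N^c].$$

*For a random start, $t_0=0$.*

*(b) Suppose $\|J-\tilde J\|\to0$, where $\tilde J$ is an orthogonally invariant random symmetric matrix whose spectral measure tends to a fixed $\varrho$ and whose norm tends to $\lambda=\max\operatorname{supp}\varrho$, all in probability. Use uniform permutations ($B=1$) and a constant $\beta$ with $g(\beta)\lambda>1$. There is $r>0$ with the following property. For every small $\delta>0$, the start $m^0=\delta\mathbf 1$, and all $L\ge L_0(\delta)$, w.h.p. the layer average $m$ satisfies*

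$$\|m(t_\delta)\|\ge r/2,\qquad H(m(t_\delta))\le-\lambda r^2N/8.$$

*The time $t_\delta$ is independent of $N$ and $L$, and tends to infinity as $\delta\to0$.*

For an explicit pairwise example, let $N-1$ be a prime congruent to $1$ modulo $4$. Let $\sqrt{N-1}\,J$ be the Paley conference matrix, which has off-diagonal entries $\pm1$ and gives $J^2=I$. This is a deterministic relative of the random orthogonal model [12].

Since $\|J\|=1<\sqrt{\pi/2}$, part (a) applies to every allowed schedule. By the Hanson–Wright inequality, $\{|H|>\varepsilon N\}$ is an exponentially small fraction of the cube. So for large $L$ and a random start, no layer ever has energy below $-\varepsilon N$. This holds even for the uniform kernel, which always meets the contraction criterion of [1].

The constant $\sqrt{\pi/2}$ in (a) cannot be raised. For $\lambda>\sqrt{\pi/2}$, give $\tilde J$ Haar eigenvectors and the eigenvalues $\pm\lambda$, each with frequency $1/(2\lambda^2)$, and $0$ otherwise. Removing its diagonal gives a dense pairwise model, by concentration on the sphere. Part (b) applies to it at large $\beta$.

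For Gaussian mixed $p$-spin models the threshold is $\kappa_2=\pi/8$. The SK model lies above it, consistent with the gains seen in [1]. Its lift becomes unstable at $g(\beta)=1/2$. This happens at some $\beta<1$, because $g(1)\ge\mathbb Ee^{-Z^2}=1/\sqrt3$, whereas belief propagation becomes unstable at $\beta=1$.

### B. Arbitrary kernels

The next two results allow any permutation law chosen independently of the couplings, including the narrow drifting rings simulated in [1]. Let $\eta$ be a constant with $\max P_{\alpha\alpha'}\le\eta$.

**Theorem 2.** *Consider the pure $p$-spin model with $\pm$ couplings and $p\ge5$. Run the protocol of Sec. II C on its asymmetric lift from a random start. W.h.p.*

$$|H(x_\alpha(t))|\le14\,p^2\eta^{(p-4)/6}N\qquad\text{for all }\alpha\text{ and }t\le N^c.$$

For symmetric lifts we can allow any polynomial budget and more algorithms. Take at most $T$ replicas of the lifted system, started independently and uniformly. A prescribed schedule performs Glauber updates in any order, with at most $T$ in total at each position $(i,\alpha)$. It may also attempt up to $T$ replica exchanges. An exchange of $x$ at $\beta_1$ with $x'$ at $\beta_2$ is accepted with the heat-bath probability

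$$S\big((\beta_1-\beta_2)(H_M(x)-H_M(x'))\big),\qquad S(z)=\frac1{1+e^{-z}}.$$

All inverse temperatures lie in $[0,\bar\beta]$, with $\bar\beta\ge1$.

**Theorem 3.** *Let $A>0$, $p>5A+5$ and $\bar\beta MT\le N^A$. Run such an algorithm on the symmetric lift of the Gaussian pure $p$-spin model. W.h.p. any two configurations $x,x'$ visited, possibly equal, satisfy*

$$|\langle x_\alpha,x'_{\alpha'}\rangle|\le N^{-1/2}\log N\qquad\text{for all }\alpha\ne\alpha'. \tag{4}$$

*Moreover, with $d=\lfloor2A\rfloor+1$ and $\theta=\binom pd\eta^{p-d-1}$, w.h.p. every layer visited satisfies*

$$|H(x_\alpha)|\le\big(\sqrt\theta+o(1)\big)N\sqrt{(2\log2)/p}.$$

For large $p$ the ground-state energy is asymptotic to $-N\sqrt{(2\log2)/p}$ [13]. For fixed $A$ and $\eta<1$, the approximation ratio is therefore exponentially small in $p$.

### C. Comparison with the unlifted dynamics

With $M=1$ and $\beta\ge1$, one step lowers the expected energy by $\langle\phi(x),\tanh\beta\phi(x)-x\rangle$. In the Paley and $p$-spin models the initial fields are asymptotically standard Gaussian, so this quantity starts with mean at least $g(1)-o(1)$.

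If $\phi$ is $K$-Lipschitz on the cube, the quantity is $4K$-Lipschitz in $x$. Also $\|x(t)-x(0)\|\le2\sqrt t$. The expected energy thus reaches $-\Omega(N/K^2)$ within one sweep. We have $K=1$ for the Paley model and $K\le3p^2$ for the pure $p$-spin model. Lifting therefore does harm on the Paley model with large blocks, and on the $p$-spin model with $\eta<1$ and $p$ large.

## IV. Mean-Field Theory of Asymmetric Lifts

### A. Scope and notation

Throughout this section we assume Eq. (1) and the protocol of Sec. II C. For a fixed configuration, split the field (2) into its mean over the wiring and a noise:

$$h_{i\alpha}=u_{i\alpha}+\zeta_{i\alpha},\qquad u_\alpha=\phi(\bar x_\alpha),\qquad \bar x_\alpha=\sum_{\alpha'}P_{\alpha\alpha'}x_{\alpha'}.$$

Covariances of $\zeta$ always refer to a fresh wiring, with the configurations held fixed. The difficulty is that the actual trajectory depends on the actual wiring.

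For a block law, $\bar x_\alpha=\bar x_b$ depends only on the block of $\alpha$ and is a convex combination of block magnetizations. The variance of $\zeta_{i\alpha}$ is

$$s_{ib}^2=\sum_{a\ni i}J_a^2\Big(1-\prod_{j\in a\setminus i}\bar x_{jb}^2\Big),\qquad |s_{ib}^2-1|\le\sqrt{C_0}\,\|\bar x_b\|+o(1). \tag{5}$$

The inequality is Cauchy–Schwarz applied to $\sum_jw_{ij}\bar x_{jb}^2$.

For distinct $\alpha,\alpha'$ in one block, exchangeability and Eq. (3) give $|\operatorname{Cov}(v_{\pi(\alpha)},v_{\pi(\alpha')})|\le16/L$. Hence, in a single configuration,

$$|\operatorname{Cov}(\zeta_{i\alpha},\zeta_{i\alpha'})|\le32p/L. \tag{6}$$

### B. Decoupling the wiring noise

Condition on the sequence of selected spins. W.h.p. it selects each site at most $2N^{2c}$ times. A *trajectory* $\tau$ lists the initial spins and the outcomes of all updates.

Let $\zeta_i$ be the vector of noises met in the updates at site $i$. We may append up to $M$ further noises at that site, for layers and steps fixed in advance. Let $\Sigma_i(\tau)$ be the covariance matrix of $\zeta_i$.

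Given covariance matrices $\hat\Sigma=(\hat\Sigma_i)$, the *surrogate dynamics* replaces the $\zeta_i$ by independent vectors $G_i\sim\mathcal N(0,\hat\Sigma_i)$ drawn before the run. It still computes $u$ from the current configuration. We write $\hat{\mathbb E}$ for its expectation, and $|\cdot|_1$ for the sum of the absolute entries of a matrix.

**Lemma 1.** *There is a family of $e^{o(N)}$ arrays $\hat\Sigma$, and an assignment of one of them to each trajectory $\tau$, such that $\sum_i|\hat\Sigma_i-\Sigma_i(\tau)|_1=o(N)$ and*

$$\mathbb E\big[\mathbf 1_\tau\,e^{\sum_i\psi_i(\zeta_i)}\big]\le e^{o(N)}\,\hat{\mathbb E}\big[\mathbf 1_\tau\,e^{\sum_i\psi_i(G_i)}\big].$$

*This holds uniformly in $\tau$ and in functions $\psi_i$ whose first three derivatives along every direction $v$ with $\|v\|_\infty\le1$ are bounded by a given constant.*

The second tool averages over the choice of spin. Let $y_{i\alpha}(t)\in[-1,1]$ be an adapted array in which each step changes only the selected entry. Let $v_{i\alpha}(t)$ be the conditional mean of that entry's new value, were it selected next. Put

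$$E_{i\alpha}(t)=y_{i\alpha}(t)-e^{-t}y_{i\alpha}(0)-\int_0^te^{-(t-t')}v_{i\alpha}(t')\,dt'.$$

**Lemma 2.** *For fixed $\varepsilon>0$, w.h.p. the following hold for all $t\le N^c$. Every layer satisfies $|N^{-1}\sum_iE_{i\alpha}|\le\varepsilon$. Every block satisfies $\|L^{-1}\sum_{\alpha\in b}E_\alpha\|\le2/\sqrt L+\varepsilon$.*

These lemmas are proved in Appendices A and B.

### C. Coarse dynamics of the blocks

Define $F(u,s)=\mathbb E\tanh\beta(u+sZ)$, with $\beta$ the current inverse temperature. It acts on vectors coordinate by coordinate.

**Lemma 3.** *For each $\varepsilon>0$ there is $L_0$ such that, for $L$-block laws with $L\ge L_0$, w.h.p.*

$$\Big\|m_b(t)-e^{-t}m_b(0)-\int_0^te^{-(t-t')}F\big(u_b(t'),s_b(t')\big)\,dt'\Big\|\le\varepsilon \tag{7}$$

*for all $b$ and all $t\le N^c$ up to the first time that some $s_{ib}$ is below $\varepsilon$.*

*Proof.* Fix a step, a block $b$, and a smooth step function $\chi:\mathbb R\to[0,1]$. Append to $\zeta_i$ the noises of that block at that step. For an array $\hat\Sigma$ assigned to some trajectory, set

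$$c_i=\hat{\mathbb E}\,\frac1L\sum_{\alpha\in b}\chi(G_{i\alpha}),\qquad \psi_i(z)=\Big(\frac1L\sum_{\alpha\in b}\chi(z_\alpha)-c_i\Big)^2.$$

Jointly Gaussian variables obey $|\operatorname{Cov}(\chi(G),\chi(G'))|\le\|\chi'\|_\infty^2|\operatorname{Cov}(G,G')|$. So Eq. (6) gives $\sum_i\hat{\mathbb E}\psi_i\le CN/L+o(N)$.

Now use Lemma 1, the independence of the $G_i$ and the bound $e^\psi\le1+2\psi$, and sum over the arrays. For any $\varepsilon'>0$ this gives

$$\Pr\Big(\sum_i\psi_i(\zeta_i)\ge\varepsilon'N\Big)\le\exp\big(-\varepsilon'N+CN/L+o(N)\big),$$

where $\psi_i$ belongs to the array assigned to the realized trajectory. For that array we also have $\sum_i|c_i-\mathbb E\chi(s_{ib}Z)|=o(N)$.

Take a union bound over steps, blocks and a finite grid of steep functions $\chi$. For $L$ large, at all but an arbitrarily small fraction of sites, the empirical distribution function of $(\zeta_{i\alpha})_{\alpha\in b}$ is then uniformly close to that of $s_{ib}Z$, provided $s_{ib}\ge\varepsilon$. Since $\tanh$ is monotone and bounded, the block average of $\tanh\beta(u+\zeta_{i\alpha})$ at these sites is close to $F(u,s_{ib})$ for every $u$ and $\beta$ at once. Apply Lemma 2 with $y=x$. ∎

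### D. Weakly driven layers are random

Fix $\gamma\in(0,1/50]$. Call a spin *steered* unless one of the following holds:

- it still has its initial value, and the start is random;
- its value was set by an update with $|u_{i\alpha}|\le\gamma$ and $\operatorname{Var}\zeta_{i\alpha}\ge1/2$.

Call a layer *quiet* when at most $3\gamma N$ of its spins are steered.

**Lemma 4.** *Suppose the Hamming neighborhood of radius $7\gamma N$ of a set $\mathcal A$ has uniform measure $e^{-\Omega(N)}$. W.h.p. the following hold throughout the run.*

*(i) No quiet layer lies in $\mathcal A$.*

*(ii) Let layers $\alpha\ne\alpha'$ be quiet at times $t$ and $t'$ respectively. Suppose that, at each site where both have been updated, the noises of their latest updates have covariance at most $\gamma$ in absolute value. Then $|\langle x_\alpha(t),x_{\alpha'}(t')\rangle|\le50\gamma$.*

*Proof.* Fix the layers, the times and an array $\hat\Sigma$. By Lemma 1 with $\psi=0$, it suffices to show that the surrogate produces a violating trajectory assigned to $\hat\Sigma$ with probability $e^{-\Omega(N)}$. For any trajectory assigned to $\hat\Sigma$, all but $o(N)$ sites satisfy $|\hat\Sigma_i-\Sigma_i(\tau)|_1\le\gamma$.

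Realize a surrogate update as $\operatorname{sign}(u+G+\vartheta)$, with independent symmetric logistic noise $\vartheta$. Let $y_i=\operatorname{sign}(G+\vartheta)$ for the latest update of $(i,\alpha)$. If there is none, let $y_i$ be the initial spin for a random start, and an auxiliary fair coin otherwise. Then $y$ is exactly uniform on the cube.

Where $G$ has variance at least $1/4$, we have $\Pr(|G+\vartheta|\le\gamma)\le2\gamma$. Except with probability $e^{-\Omega(N)}$, this event occurs at no more than $3\gamma N$ such sites. At the remaining such sites, a spin that is not steered equals $y_i$. A quiet layer therefore differs from $y$ at no more than $7\gamma N$ sites, which proves (i).

For (ii), define $y'$ in the same way. The products $y_iy_i'$ are independent. Gebelein's inequality bounds the covariance of two $[-1,1]$-valued functions of jointly Gaussian variables by the absolute correlation coefficient. So if a violating trajectory exists, the deterministic set of sites with $|\hat{\mathbb E}y_iy_i'|\le8\gamma$ misses at most $7\gamma N$ sites.

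Hoeffding's inequality gives $|\langle y,y'\rangle|\le16\gamma$, except with probability $e^{-\Omega(N)}$. Replacing $y$ and $y'$ by the two layers adds at most $28\gamma$. ∎

### E. Collapse below the threshold

*Proof of Theorem 1(a).* The function $F(\cdot,s)$ is odd. Its derivative is a convolution of two even unimodal functions, so it is largest at $u=0$. There it equals $g(\beta s)/s\le g(\bar\beta)/\min(s,1)$.

Let $\rho=\max_b\|m_b\|$. Then $\|u_b\|\le\|J\|\rho+C_0\rho^2$. By Eq. (5), there are constants $r_1>0$ and $g_1<1$ such that, for large $N$, the bound $\rho\le r_1$ implies

$$s_{ib}^2\ge1/2,\qquad \|F(u_b,s_b)\|\le g_1\rho.$$

Take $\delta_0=r_1/4$. W.h.p. $\rho(0)\le\|m^0\|+2/\sqrt L$. Lemma 3 with accuracy $\varepsilon'$ and Grönwall's inequality give

$$\rho(t)\le\rho(0)e^{-(1-g_1)t}+\frac{\varepsilon'}{1-g_1}$$

up to and including the first step at which $\rho>r_1$. For small $\varepsilon'$ and large $L$ the right side is below $r_1$, so that step never occurs.

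Choose $\gamma$ so small that the $7\gamma N$-neighborhood of any set of $2^{(1-\varepsilon)N}$ points has at most $2^{(1-\varepsilon/2)N}$ points. Decrease $\varepsilon'$ so that, after a bounded time $t_1$, both $\rho\le\varepsilon$ and $\|u_b\|^2\le\gamma^3$. From then on, each layer has at most $\gamma N$ sites with $|u_{i\alpha}|>\gamma$.

Apply Lemma 2 to the indicator of being steered. The steered fraction of each layer is at most $e^{-(t-t_1)}+2\gamma$, so all layers are quiet after a bounded time $t_0$. For a random start and large $L$, we can take $t_1=0$ and the exponential term is absent, so $t_0=0$. Lemma 4(i) finishes the proof. ∎

### F. Growth above the threshold

*Proof of Theorem 1(b).* We compare $m$ with the linearized solution, using the bootstrap of Guo and Strauss [14]. Write $g=g(\beta)$ and $a_0=g\lambda-1>0$, and put

$$\ell(t)=\delta e^{(g\tilde J-I)t}\mathbf 1,\qquad \nu(t)^2=\delta^2\int e^{2(gz-1)t}\,d\varrho(z).$$

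Constants $C$ below do not depend on $\delta$ or $L$.

By orthogonal invariance, $\|\ell(t)\|\to\nu(t)$ uniformly on bounded intervals. Also $\tilde J\ell(t)$ is a multiple of $\mathbf 1$ plus a vector with uniform direction in $\mathbf 1^\perp$. So for each $t$, w.h.p. $N^{-1}\sum_i(\tilde J\ell)_i^4\le C\nu^4$. Since $|F(v,1)-gv|\le Cv^2$, we get

$$\|F(\tilde J\ell,1)-g\tilde J\ell\|\le C\nu^2.$$

The left side is Lipschitz in $t$, so a fine finite grid makes this uniform on bounded intervals.

The function $\log\nu$ is convex. Its slope is bounded, does not depend on $\delta$, and tends to $a_0$. Hence

$$\nu(t')\le C\nu(t)e^{-2a_0(t-t')/3}\qquad(t'\le t). \tag{8}$$

Let $r$ be a small constant. For $\delta<r$, let $t_\delta$ be the first time with $\nu=r$. Clearly $t_\delta\to\infty$ as $\delta\to0$.

Put $\Delta=m-\ell$, and consider times $t\le t_\delta$ before which $\|\Delta\|\le\nu$. The map $F(\cdot,1)$ is $g$-Lipschitz, and $|F(u,s)-F(u,1)|\le C|s-1||u|$. Equations (1), (5) and (7) then give

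$$\|\Delta(t)\|\le\varepsilon'+\int_0^te^{-(t-t')}\big(g\lambda\|\Delta(t')\|+C\nu(t')^2\big)\,dt',$$

where $\varepsilon'$ is arbitrarily small for large $L$ and $N$. Grönwall's inequality and Eq. (8) yield

$$\|\Delta(t)\|\le C\varepsilon'e^{a_0t}+C\int_0^te^{a_0(t-t')}\nu(t')^2\,dt'\le C\varepsilon'e^{a_0t}+C_1\nu(t)^2.$$

Choose $r\le1/(5C_1)$. Then choose $\varepsilon'$, depending on $\delta$, so that the right side is at most $2C_1\nu(t)^2\le\frac25\nu(t)$ on $[0,t_\delta]$. The condition $\|\Delta\|\le\nu$ thus persists to $t_\delta$, where $\|m\|\ge r/2$.

For small $\delta$, the time $t_\delta$ is so large that $\langle\ell,\tilde J\ell\rangle\ge\lambda r^2/2$ there. By Eq. (1),

$$H(m)/N=-\tfrac12\langle m,Jm\rangle+O(r^3)\le-\lambda r^2/4+Cr^3.$$

This is at most $-\lambda r^2/8$ for small $r$. ∎

### G. Arbitrary kernels

*Proof of Theorem 2.* By Appendix D, w.h.p. $|H|\le3N$ on the cube, $\|\phi(m)\|\le3p\|m\|^{p-1}$, and $H/N$ is $3p$-Lipschitz on the cube.

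Set $\gamma=3p\,\eta^{(p-1)/3}$ and $r=50\gamma$. If $r>\eta/p$, the claimed bound exceeds $3N$ and there is nothing to prove. Otherwise $q=\eta+r$ satisfies

$$q^{p-1}\le e\,\eta^{p-1}\le\frac{\gamma^3}{9p^2}.$$

All $J_a^2$ are equal, so

$$\operatorname{Cov}\big(\zeta_{i\alpha}(x),\zeta_{i\alpha'}(x')\big)=\big(\mathbb E_\pi\langle x_{\pi(\alpha)},x'_{\pi(\alpha')}\rangle\big)^{p-1}-\langle\bar x_\alpha,\bar x'_{\alpha'}\rangle^{p-1}+O(1/N).$$

Suppose there is a first step at which two different layers, each taken at any time up to that step, have overlap above $r$ in absolute value. Before that step $\|\bar x_\alpha\|^2\le\eta+r=q$. So the updates made so far have three properties:

- $\|u_\alpha\|^2\le9p^2q^{p-1}\le\gamma^3$;
- the noise variance is at least $1-q^{p-1}-o(1)\ge1/2$;
- noises in different layers have covariance at most $2q^{p-1}+o(1)\le\gamma$ in absolute value, because $\pi(\alpha)\ne\pi(\alpha')$.

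By Lemma 2 all layers have been quiet up to and including that step. Lemma 4(ii) bounds the offending overlap by $r$, a contradiction. So w.h.p. all layers stay quiet.

Take $\mathcal A=\{|H|>17p\sqrt\gamma N\}$. By the Lipschitz bound, its $7\gamma N$-neighborhood lies in $\{|H|>p\sqrt\gamma N\}$. Each $H(x)$ is subgaussian with variance proxy $N/p$, so by Markov's inequality the latter set w.h.p. has measure $e^{-\Omega(N)}$. Lemma 4(i) applies, and $17p\sqrt\gamma\le14p^2\eta^{(p-4)/6}$. ∎

## V. Gauge Symmetry of Symmetric Lifts

To prove Theorem 3, we show that the algorithm cannot detect that the copies of a factor share a coupling. We use two standard tools, gauge transformations [15] and Gaussian interpolation [16]. Put $W=\bar\beta MT\le N^A$ and $\sigma^2=1/\binom{N-1}{p-1}$. Call a trajectory *incoherent* if it satisfies Eq. (4).

### A. Independent couplings

For $t\in[0,1]$, give copy $\mu$ of factor $a$ the coupling $\sqrt t\,J_a+\sqrt{1-t}\,J_{a\mu}$, with new independent $J_{a\mu}\sim\mathcal N(0,\sigma^2)$. The true lift is $t=1$.

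At $t=0$, flip the spin $(i,\alpha)$ in all replicas at all times, together with the couplings adjacent to it. This preserves the law of the trajectory. Hence $N\langle x_\alpha,x'_{\alpha'}\rangle$ is a sum of $N$ independent signs whenever $\alpha\ne\alpha'$. There are polynomially many such overlaps, so at $t=0$ the trajectory is w.h.p. incoherent, for every wiring.

### B. Covariance estimates

Fix a layer $\alpha_0$. Call a factor *aligned* if one of its copies has at least $p-d$ legs in layer $\alpha_0$. Let $H'$ be the part of $H$ due to the other factors. Along the interpolation, give $H'$ the couplings $\sqrt t\,J_a+\sqrt{1-t}\,J_{a0}$, with further independent $J_{a0}\sim\mathcal N(0,\sigma^2)$.

**Lemma 5.** *W.h.p. over the wiring, the following hold for all sites, all layers, and all $x,x'$ satisfying Eq. (4). Covariances are over the couplings.*

$$|\partial_t\operatorname{Cov}(h_{i\alpha}(x),h_{i'\alpha'}(x'))|\le C\sqrt M\times\begin{cases}N^{-(p-1)/2},&i\ne i',\\N^{-(p-2)/2},&i=i',\end{cases}$$

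$$|\partial_t\operatorname{Cov}(H'(x_{\alpha_0}),h_{i\alpha}(x'))|\le CN^{-d/2}\log^dN+C\sqrt M\,N^{-(p-2)/2}.$$

*Proof.* We first record a counting bound. Let $v^1,\dots,v^n$ be vectors of at most $N$ entries in $[-1,1]$. Suppose $k$ of them have entry sum at most $2\sqrt N\log N$ in absolute value. Then

$$\Big|\sum_{j_1,\dots,j_n\text{ distinct}}\ \prod_lv^l_{j_l}\Big|\le C_nN^{n-k/2}\log^kN. \tag{9}$$

To see this, use inclusion–exclusion over set partitions of $[n]$. Each term is a product of one sum per part. A part of size $m\ge2$ contributes at most $N\le N^{m/2}$. A singleton contributes at most $N$, and at most $2\sqrt N\log N$ if it is one of the $k$ vectors.

The first derivative in the lemma equals

$$\sigma^2\sum_{a\ni i,i'}\mathbf 1_{\mu\ne\mu'}\prod_{j\in a\setminus i}x_{j,\pi_{a,j}(\mu)}\prod_{j\in a\setminus i'}x'_{j,\pi_{a,j}(\mu')},$$

where $\mu=\pi_{a,i}^{-1}(\alpha)$ and $\mu'=\pi_{a,i'}^{-1}(\alpha')$. There are $n=p-2$ free sites if $i\ne i'$, and $n=p-1$ if $i=i'$.

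The permutations are i.i.d. To compute the mean over the wiring, we may therefore use one tuple of permutations for all factors and sum over ordered tuples of free sites, dividing by $n!$. Each vector $v^l_j=x_{j,\pi_l(\mu)}x'_{j,\pi_l(\mu')}$ pairs two different layers, so Eq. (9) applies with $k=n$. The mean is at most $C\sigma^2N^{n/2}\log^nN$.

The summands for different factors are independent and bounded. Hoeffding's inequality and a union bound over the $e^{O(NM)}$ choices of configurations and indices bound all deviations from the mean by $C\sigma^2N^{n/2}\sqrt{NM}$. This proves the first estimate.

The second derivative is $-\sigma^2$ times the sum, over unaligned $a\ni i$, of

$$x_{i\alpha_0}\prod_{j\in a\setminus i}x_{j\alpha_0}\,x'_{j,\pi_{a,j}(\mu)}.$$

Since $a$ is not aligned, at least $d$ of the legs $j\ne i$ of copy $\mu$ lie outside layer $\alpha_0$. The same argument applies with $n=p-1$ and $k=d$. ∎

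### C. Interpolation

*Proof of Theorem 3.* Fix a wiring as in Lemma 5 and an incoherent trajectory $\tau$, which now also records the exchange decisions. Given the couplings, its probability is a constant times $\prod_kS(z_k)$, with one factor per step.

Each $z_k$ is a linear combination of local fields in configurations of $\tau$. For exchanges this follows from $H_M=-p^{-1}\sum_{i,\alpha}x_{i\alpha}h_{i\alpha}$. Over the whole run, the absolute coefficients of the fields at any one site sum to at most $3W$.

Let $x$ be the configuration of a fixed replica at a fixed step. For a constant $\xi$, set

$$f=e^{\xi H'(x_{\alpha_0})}\prod_kS(z_k).$$

We have $|S'|\le S$ and $|S''|\le S$, and the variance of $H'(x_{\alpha_0})$ does not depend on $t$. Gaussian integration by parts and Lemma 5 give

$$|\partial_t\log\mathbb E_tf|\le CW^2\sqrt M\,N^{(5-p)/2}+C|\xi|WN\big(N^{-d/2}\log^dN+\sqrt M\,N^{-(p-2)/2}\big).$$

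Since $M\le W\le N^A$, $p>5A+5$ and $d>2A$, the right side is $o(1)+|\xi|\,o(N)$.

With $\xi=0$, each incoherent trajectory has the same probability at $t=1$ as at $t=0$, up to a factor $1+o(1)$. This proves Eq. (4).

At $t=0$ the couplings of $H'$ are independent of the trajectory. Summing over incoherent trajectories therefore gives

$$\mathbb E_1\big[\mathbf 1_{\text{incoherent}}\,e^{\xi H'(x_{\alpha_0})}\big]\le\exp\big(\xi^2N/(2p)+o(N)\big).$$

Markov's inequality and a union bound over steps, replicas and $\alpha_0$ show that w.h.p. $H'(x_{\alpha_0})=o(N)$ throughout the run.

It remains to bound the aligned part. A factor is aligned with probability at most $\binom pd\sum_\mu P_{\mu\alpha_0}^{p-d}\le\theta$. So w.h.p., for every $\alpha_0$, each value of $H-H'$ is Gaussian with variance at most $(\theta+o(1))N/p$. A union bound over the $2^N$ configurations and the $M$ layers gives

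$$\max|H-H'|\le N\sqrt{(2\theta\log2)/p}+o(N).\qquad∎$$

## VI. Conclusion

On dense models, asymmetric rewiring adds a noise that does not vanish on cooling while the layers disagree. This caps the response of a spin at $\sqrt{2/\pi}$, and averaging across blocks cannot raise the cap. Symmetric lifts of high-order Gaussian models fail for a different reason: for polynomial times they behave as if their couplings were independent, and gauge symmetry then keeps the layers apart.

These results do not contradict the benchmarks of [1]. They do not cover sparse graphs, narrow kernels on pairwise models, exactly zero temperature, or decoding by a vote across layers. Growth above the threshold is proved from an arbitrarily weak bias, not from an unbiased start. For higher-order factors, asymmetric lifts with shared input permutations remain open.

## Appendix A: Proof of Lemma 1

Put $\Lambda=N^{4c}=N^{1/(10p)}$ and fix $\tau$. The permutations feeding different sites are independent. The left side of the inequality in the lemma is therefore the probability of the initial spins times $\prod_i\mathbb Ef_i(\zeta_i)$. Here $f_i$ is $e^{\psi_i}$ times the product of the probabilities $S(2\beta y(u+\zeta))$ of the updates at site $i$. The values of $u$ and the outcomes $y$ are fixed by $\tau$.

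The function $f_i$ has at most $\Lambda$ arguments. For $k\le3$, the $k$th derivative of $\log f_i$ along $v$ is at most $(\Lambda\|v\|_\infty)^k$ in absolute value.

**Gaussian replacement.** Write $\zeta_i=\sum_{a\ni i}V_a$. The $V_a$ are independent and centered, and Eq. (1) gives $\|V_a\|_\infty\le2|J_a|\le CN^{-1/4}$. Let $V$ be either $V_a$ or a centered Gaussian vector with the same covariance. Taylor's formula and $f_i(z+v)\le e^{\Lambda\|v\|_\infty}f_i(z)$ give

$$\mathbb Ef_i(z+V)=f_i(z)\big(1+R_a(z)+O(\Lambda^4|J_a|^3)\big).$$

The second-order term $R_a(z)$ is the same in both cases and is $O(\Lambda^2J_a^2)=o(1)$. For the Gaussian remainder, we bounded the maximum over coordinates by their sum. Replacing the $V_a$ one at a time thus changes $\log\mathbb Ef_i$ by at most $C\Lambda^4N^{-1/4}=o(1)$.

**Few covariances suffice.** We estimate the covariances from a small sample of sites, as in approximation schemes for dense problems [17]. Put each site in a set $U$ independently with probability $\omega=N^{-1/(2p)}$, and let

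$$\hat\Sigma_i=\sum_{a\ni i,\ a\setminus i\subset U}\omega^{-(|a|-1)}\operatorname{Cov}(V_a).$$

This matrix is positive semidefinite and has mean $\Sigma_i(\tau)$. Two terms are correlated only if their factors share a site other than $i$. Each entry therefore has variance at most $\omega^{-p}\sum_jw_{ij}^2\le C_0N^{-1/2}$. By Markov's inequality, some $U$ satisfies

$$|U|\le3\omega N,\qquad \sum_i|\hat\Sigma_i-\Sigma_i(\tau)|_1\le C\Lambda^2N^{3/4}.$$

Assign the resulting array to $\tau$. It is determined by $U$ and the histories of the sites in $U$, and each history has at most $\Lambda$ bits. The number of arrays is at most $(1+N2^\Lambda)^{3\omega N}=e^{o(N)}$.

**Changing the covariance.** Every second partial derivative of $f_i$ is at most $2\Lambda^2f_i$ in absolute value. Gaussian interpolation from $\Sigma_i(\tau)$ to $\hat\Sigma_i$ thus changes $\log\mathbb Ef_i$ by at most $\Lambda^2|\hat\Sigma_i-\Sigma_i(\tau)|_1$. The sum over $i$ is $O(\Lambda^4N^{3/4})=o(N)$. The resulting product is the surrogate expectation in the lemma. ∎

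## Appendix B: Proof of Lemma 2

Let $n=NM$. In the definition of $E$, replace the exponential weights by the corresponding powers of $1-1/n$. This changes each entry by $o(1)$, uniformly in time. After step $k+1$ we then have

$$E_{k+1}=(1-1/n)E_k+D_{k+1},\qquad E_0=0,$$

where $D_{k+1}$ is a martingale difference whose absolute entries sum to at most $4$. The squared weights sum to at most $n$. Azuma's inequality gives the claim for layers, with failure probability $e^{-\Omega(N/M)}$ at each step.

For a block, put $Y_k=\sum_i(L^{-1}\sum_{\alpha\in b}E_{k,i\alpha})^2$. The selected spin lies in the block with probability $1/B$, and then one block average moves by at most $2/L$. Hence

$$\mathbb E[Y_{k+1}\mid\text{past}]\le(1-1/n)^2Y_k+\frac4{BL^2}.$$

The entries of $E$ are bounded by $2$, so $Y_{k+1}$ differs from its conditional mean by $O(1)$. Iterating, $Y_k$ is at most $4N/L$ plus a weighted sum of bounded martingale differences. By Azuma's inequality, that sum exceeds $\varepsilon^2N/4$ with probability $e^{-\Omega(N/M)}$. A union bound over steps, layers and blocks completes the proof. ∎

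## Appendix C: Block kernels give block laws

The invariance is immediate. For Eq. (3) we may assume $Q>0$, by continuity. Let $(q_\alpha)$ be the common row of $Q$ in block $b$. The complement of the random set $\pi(b)$ equals $U$ with probability proportional to

$$\operatorname{per}Q[b^c,U]\prod_{\alpha\in U}q_\alpha^{-1}.$$

For a nonnegative matrix, the homogeneous polynomial $\sum_U\operatorname{per}Q[b^c,U]\prod_{\alpha\in U}z_\alpha$ is stable [18, Sec. 10]. Positive rescaling of the variables preserves stability. A random set with a stable generating polynomial has pairwise nonpositively correlated indicators [19], and so does its complement. Since $v_\alpha+1\in[0,2]$,

$$\operatorname{Var}\sum_{\alpha\in\pi(b)}(v_\alpha+1)\le4\sum_\alpha\Pr(\alpha\in\pi(b))=4L.$$

This is Eq. (3) with constant $4$.

The inverse permutation has kernel $Q^\top$. For a product of two independent such permutations, the law of total variance gives the constant $8$. The relative permutations used in [1] are therefore covered as well. ∎

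## Appendix D: Norm bounds for random couplings

Consider a pure model of order $q\ge3$, and let $K_q=\sup_{\|m\|=1}|H(m)|/N$. By Banach's theorem on symmetric multilinear forms over a Hilbert space [20], $K_q$ is also the norm of the associated $q$-linear form. So on the unit ball $H/N$ is $qK_q$-Lipschitz, $\phi$ is $q^2K_q$-Lipschitz, and $\|\phi(m)\|\le qK_q\|m\|^{q-1}$.

The unit sphere has a net of mesh $1/(2q)$ with at most $(5q)^N$ points, and $K_q$ is at most twice the maximum over this net. Each $H(m)$ is subgaussian with variance proxy $(1+o(1))N/q$. Hence w.h.p.

$$K_q\le2\sqrt{2\log(5q)/q}+o(1)\le3.$$

Summing over orders gives the last condition in Eq. (1). The first two follow from concentration of sums of independent variables, and the third is the usual norm bound for Wigner matrices. ∎
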